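# The Horizon Exponent of Off-Policy Evaluation in Confounded Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of off-policy evaluation (OPE) in a confounded partially observable Markov decision process (POMDP) grows with the effective horizon $H=1/(1-\gamma)$. With observed states, the optimal mean squared error is of order $H^3$ divided by the sample size. The bridge-function estimators of Shi, Uehara, Huang and Jiang (2022) use three-step tuples and have $H^4$ in place of $H^3$. We first show that $H^4$ is optimal for tuples, already with three hidden states. We next determine how much longer trajectories can help. The worst-case exponent over finite models is $3+2\alpha$, where $\alpha\in[0,1/2]$ is given by an explicit equation in the observation noise, the overlap and the strength of confounding. Every exponent in $(3,4]$ occurs. When it is below 4, trajectories of length of order $\log H$ are necessary and sufficient to reach it, and we give the exponent at every shorter length.

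## 1 Introduction

OPE estimates the value of a target policy from data collected under a different behavior policy. In observational studies, the behavior policy often reacts to a state that the analyst sees only through noise. Shi et al. (2022) treat this setting as a confounded POMDP. They convert trajectories into tuples $(O^-,O,A,R,O^+)$ and identify the value through bridge functions. For independent tuples, they obtain finite-sample bounds and an asymptotically normal doubly robust estimator.

In a well-conditioned tabular model, that estimator has variance $O(H^4/n)$. With observed states the optimal order is $H^3/n$. It is natural to ask whether the extra factor $H$ comes from the estimator, from the conversion to tuples, or from the problem itself.

Our contributions are as follows. First, we show that the estimator is not at fault. No method based on $n$ independent tuples has worst-case error of smaller order than $H^4/n$.

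Second, we show that the conversion to tuples can lose a power of $H$. We construct an estimator that adds histograms of the preceding and following $O(\log H)$ steps. Its mean squared error is $H^{3+2\alpha}/n$ up to logarithms, for any finite number of hidden states and with unknown emission and behavior probabilities. When $0<\alpha<1/2$, the number $\alpha$ solves

$$\alpha\,(D_{1+\alpha}-\log\Gamma)=\log(1/\kappa).\tag{1}$$

Here $D_{1+\alpha}$ is a Rényi divergence that measures the quality of the observations, $\kappa$ measures overlap, and $\Gamma$ measures confounding.

Finally, we prove that $3+2\alpha$ cannot be lowered, even with arbitrarily long trajectories. So the rest of the gap belongs to the problem.

### 1.1 Related Works

**OPE in confounded POMDPs.** Identification is due to Tennenholtz et al. (2020), Nair and Jiang (2021), Bennett and Kallus (2021) and Shi et al. (2022). For finite-horizon models, Miao et al. (2022) and Kuang et al. (2025) prove upper bounds that are polynomial in the horizon. To our knowledge, no lower bound beyond the fully observed one was known for the well-conditioned discounted model considered here.

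**Histories and futures.** Uehara et al. (2023) and Zhang and Jiang (2024) use multi-step histories and futures as proxies in unconfounded POMDPs. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent behavior policies. Our policies are memoryless.

The closest result in spirit is that of Hu and Wager (2023). Without rank conditions, they find an exponent of the *sample size* that depends on overlap and mixing, and they attain it with windows of logarithmic length. Under our rank conditions the error is proportional to $1/n$, and the fractional exponent falls on the horizon.

**Markov and hidden Markov models.** The $H^3$ rate and the total-variance argument behind it are due to Azar et al. (2013); see also Pananjady and Wainwright (2021). Abraham et al. (2023) show that three consecutive observations give minimax rates for two-state hidden Markov models with a spectral gap. In our examples the behavior chain has a spectral gap, but the target chain is slow. We also use the three-view identification argument (Anandkumar et al., 2012), minimum Hellinger distance estimation (Beran, 1977), and the Hellinger modulus of a functional (Donoho and Liu, 1991).

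## 2 Problem Formulation

The state, observation and action spaces $\mathcal S,\mathcal O,\mathcal A$ are finite, and $K=|\mathcal S|\ge2$. Given $S_t$, the observation $O_t\sim Z(\cdot|S_t)$ and the logged action $A_t\sim\pi^b(\cdot|S_t)$ are independent. The reward is $R_t=r(S_t,A_t)\in[0,1]$, and $S_{t+1}\sim P(\cdot|S_t,A_t)$. We regard $Z$ as a $K\times|\mathcal O|$ matrix. We write $P_b$ for the state kernel under $\pi^b$, and $\mu$ for a stationary law of $P_b$.

The data are $n$ independent trajectories of $m\ge3$ triples $(O_t,A_t,R_t)$, each started from $\mu$. A trajectory with $m=3$ contains one tuple of Shi et al. (2022).

The target policy $\pi^e(a|o)$ is known. Its value is $J=\mathbb E_{\pi^e}[\sum_t\gamma^tR_t]$ with $S_0\sim\nu$. As in Shi et al., the initial observation law $\nu_{\mathcal O}=\nu Z$ is known. Let $\mathcal A_e$ be the set of actions that $\pi^e$ uses, and put $\bar\pi(a|s)=\sum_oZ(o|s)\pi^e(a|o)$.

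Fix $0<\lambda<1$, $0<\kappa\le\Gamma\kappa\le1$ and $c>0$.

**Assumption 1 (Observability).** $\|Z^\top x\|_1\ge\lambda\|x\|_1$ for all $x\in\mathbb R^K$.

**Assumption 2 (Overlap and confounding).** For all $s$, the probability $b(s)=\pi^b(\mathcal A_e|s)$ lies in $[\kappa,\Gamma\kappa]$.

**Assumption 3 (Rank and positivity).** The $K$th singular value of the joint probability matrix of two consecutive logged observations is at least $c$. For all $s$, we have $\pi^b(a|s)\ge c$ for $a\in\mathcal A$, and $\bar\pi(a|s)\ge c$ for $a\in\mathcal A_e$.

Assumption 1 is a form of the observability condition of Even-Dar et al. (2007). A bit flipped with probability $\eta=(1-\lambda)/2$ satisfies it. Assumption 3 quantifies the rank and positivity conditions of Shi et al. It adds a condition on $\bar\pi$, which holds for instance when the target always takes the same action. Under these assumptions the value bridge function can be taken to be $O(H)$, and the normalized weight bridge function to be $O(1)$.

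A *class* $\mathcal M$ consists of all models $(Z,P,r,\pi^b,\mu,\nu)$ satisfying the assumptions, for given spaces and given $\pi^e,\nu_{\mathcal O},\lambda,\kappa,\Gamma,c$. Its minimax risk is

$$\mathcal R(n,m)=\inf_{\hat J}\sup_{M\in\mathcal M}\mathbb E_M(\hat J-J(M))^2 .$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on the class but not on $H,n,m$. The symbols $\lessapprox$ and $\tilde O(\cdot)$ also hide a power of $\log H$ that depends only on the class.

**Definition 1 (Horizon exponent).** For $\beta\in[0,1/2]$, let

$$z(\beta)=\frac{(1-\eta)^{1+\beta}}{\eta^{\beta}}+\frac{\eta^{1+\beta}}{(1-\eta)^{\beta}},\qquad \psi(\beta)=\kappa\,\Gamma^{-\beta}z(\beta),\qquad\varphi=\log\psi .$$

Define

$$\alpha=\max\{\beta\in[0,\tfrac12]:\psi(\beta)\le1\},\qquad \Xi(H,m)=\max_{0\le\beta\le1/2}\frac{H^{3+2\beta}}{\max\{1,\psi(\beta)\}^{m}}.$$

We have $\log z(\beta)=\beta D_{1+\beta}$, where $D_{1+\beta}$ is the Rényi divergence between Bernoulli$(1-\eta)$ and Bernoulli$(\eta)$. This gives (1).

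The function $\varphi$ is convex, with $\varphi(0)=\log\kappa$. If $\alpha<1/2$, then $\varphi(\alpha)=0$ and $\varphi'(\alpha)>0$. It follows that $\Xi$ is nonincreasing in $m$, that $\Xi(H,3)\asymp H^4$, and that

$$\Xi(H,m)=H^{3+2\alpha}\quad\text{for } m\ge 2\log H/\varphi'(\alpha).$$

If $\alpha=1/2$, then $\Xi=H^4$ for all $m$.

| Noise $\eta$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| $\Gamma=1$ | 3.30 | 3.50 | 3.71 | 4 |
| $\Gamma=1.5$ | 3.33 | 3.58 | 3.87 | 4 |

*Table 1: The exponent $3+2\alpha$ when $\kappa=1/2$.*

## 3 A Three-State Example

We begin with a small example that shows the main idea. In all our examples there are two actions. The target always takes action 1, and action 0 resets the state to the uniform distribution. The unknown parameter is $p\in[1/H,2/H]$.

Let $\mathcal S=\mathcal O=\{-,+,\dagger\}$. The state $\dagger$ is seen exactly, and a sign is flipped with probability $\eta$. Under action 1, the state moves from $-$ to $+$ with probability $p$, moves from $+$ to $\dagger$ with probability $1/H$, and otherwise stays. We call the move of probability $p$ the *leak*. The reward is 0 at $\dagger$ and 1 elsewhere, and $\nu$ is the point mass at $-$. The behavior policy takes action 1 with probability $\kappa$ in every state.

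**Theorem 1 (Lower bound with three states).** Let $\kappa<1$ and $\Gamma=1$. For sufficiently small $c$ and all large $H$, these models belong to one class. For $m\ge3$ and $nm\ge H^2$, that class satisfies

$$\mathcal R(n,m)\gtrsim\frac{\Xi(H,m)}{nm\,\min\{m,\log H\}^3}.$$

In particular, $\mathcal R(n,3)\gtrsim H^4/n$.

We make two remarks. First, the class only grows with $\Gamma$, so the bound for tuples holds for every $\Gamma$. It holds for arbitrarily small fixed noise, and when $p$ is the only unknown.

Second, the exponent has an informal explanation. To recognize an event of probability $1/H$, we need a likelihood ratio of about $H$ for "$-$" before the leak, and the same for "$+$" after it. All this evidence must be collected between two resets. On each side, the chance of collecting it is about $H^{-\alpha}$, as in the Cramér–Lundberg estimate for a random walk. So only a fraction $H^{-2\alpha}$ of the leaks can be recognized.

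## 4 OPE in General Confounded POMDPs

### 4.1 Lower Bound

With confounding, a long run of target actions is itself evidence about the state. The next construction makes this evidence misleading on both sides of the leak.

Fix $k\ge2$. A state is a pair $(i,\sigma)$, with position $i\in\{0,\dots,k\}$ and sign $\sigma\in\{-,+\}$. The position is seen exactly, and the sign is flipped with probability $\eta$. The behavior policy takes action 1 with probability $\kappa$ if $\sigma=-$, and $\Gamma\kappa$ if $\sigma=+$.

Put $q=H^{-1/k}$. Under action 1 the state makes the following moves, and otherwise stays.

| From | To | Probability |
|---|---|---|
| $(i,\sigma)$, $1\le i<k$ | $(i+1,\sigma)$ | $q$ |
| $(k,-)$ | $(0,-)$ | $p$ (the leak) |
| $(k,-)$ | $(0,+)$ | $q-p$ |
| $(k,+)$ | $(0,-)$ | $q$ |
| $(0,+)$ | $(1,-)$ | $q$ |

Thus $(0,-)$ is absorbing under the target. The reward is 1 at position $k$ and 0 elsewhere, and $\nu$ is the point mass at $(k,-)$.

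**Theorem 2 (Lower bound under confounding).** Let $\Gamma\kappa<1$ and $k\ge2$. For sufficiently small $c$ and all large $H$, these models belong to one class. For $m\ge3$ and $nm\ge H^2$, that class satisfies

$$\mathcal R(n,m)\gtrsim\frac{H^{-2/k}}{\log^2H}\cdot\frac{\Xi(H,m)}{nm}.$$

### 4.2 Estimation

We now take an arbitrary class. We reduce each trajectory to a summary $Y$ with few possible values. Let $\tilde R_1$ be a Bernoulli$(R_1)$ draw. The *short summary* is $(O_0,O_1,A_1,\tilde R_1,O_2)$. We use it when $\alpha=1/2$ or $m<K+3$.

Otherwise, put $\bar\ell=\lfloor(m-K-1)/2\rfloor$ and choose $(\ell,\beta)$ as follows.

- If $\bar\ell\varphi'(\alpha)\ge\log H$, take $\ell=\lceil\log H/\varphi'(\alpha)\rceil$ and $\beta=\alpha$.
- If not, take $\ell=\bar\ell$, and let $\beta$ be the largest point of $[\alpha,1/2]$ with $\ell\varphi'(\beta)\le\log H$.

In both cases $\ell\lesssim\log H$. The number $\beta$ is used only in the analysis.

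Index the first $2\ell+K+1$ steps by $-\ell,\dots,K+\ell$. The *long summary* consists of:

- the histogram of $(O_t,A_t)$ over the *past block* $-\ell\le t\le-1$;
- the pairs $(O_t,A_t)$ for $0\le t\le K$, together with $\tilde R_1$;
- the histogram of $(O_t,A_t)$ over the *future block* $K+1\le t\le K+\ell$.

Write $h^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance. Let $\hat M\in\mathcal M$ minimize the distance between the model law of $Y$ and its empirical law. A minimizer exists by compactness. The estimator is $\hat J=J(\hat M)$.

### 4.3 Theoretical Results

**Theorem 3 (Upper bound).** For every class, $H\ge3$, $m\ge3$ and $n\ge H^3$,

$$\sup_{M\in\mathcal M}\mathbb E_M(\hat J-J(M))^2\lessapprox\frac{\Xi(H,m)}{n}.$$

With the short summary, the risk is $O(H^4/n)$ for every $n$.

Theorems 1 and 3 match up to constants for tuples. For the three-state class they match up to logarithms at every length $m=O(\log H)$. For general $\Gamma$, we let $k$ grow in Theorem 2 and obtain the following.

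**Corollary 1 (Exact exponent).** Fix $\lambda,\kappa,\Gamma$ with $\Gamma\kappa<1$, and fix $\tau\ge0$. Let $m=\max\{3,\lceil\tau\log H\rceil\}$ and $n=n(H)\ge H^3$. Taking the supremum over all classes with these parameters,

$$\sup_{\mathcal M}\ \limsup_{H\to\infty}\frac{\log\{n\,\mathcal R(n,m)\}}{\log H}=3+\max_{0\le\beta\le1/2}\big[2\beta-\tau\max\{\varphi(\beta),0\}\big].$$

The right side is 4 at $\tau=0$. If $\alpha<1/2$, it equals $3+2\alpha$ exactly when $\tau\ge2/\varphi'(\alpha)$.

We make a few remarks. First, trajectories improve the exponent of Shi et al. exactly when $\psi(1/2)>1$. Every exponent $3+2\beta\in(3,4]$ occurs: take $\Gamma=1$ and $\kappa=1/z(\beta)$. If the target uses all actions, then $\kappa=1$ is admissible, and Theorem 3 recovers $H^3$ up to logarithms.

Second, while $0<\alpha<1/2$, the exponent is strictly increasing in $\Gamma$. Allowing the behavior policy to follow the target *more* often in some hidden states therefore makes the worst case polynomially harder.

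Third, longer trajectories give no further gain per logged step, since Theorem 2 holds for every $m$ and $\Xi\ge H^{3+2\alpha}$.

Finally, one long trajectory suffices if all entries of $P_b$ are bounded below, as in our examples. Suppose its length is $m\ge H^4$. Windows separated by gaps of order $\log m$ are jointly within total variation $(mH)^{-2}$ of independent windows. For large $H$, Theorem 3 then gives risk at most $H^{3+2\alpha}(\log m)^{O(1)}/m$.

## 5 Conclusion

The factor $H^4$ in bridge-function OPE is optimal for tuples. Trajectories reduce the exponent to $3+2\alpha$, and in the worst case no further.

The results have some limits. For $\Gamma>1$, the exponent is exact as a supremum over the number of states; for a fixed number $K=2k+2$, our bounds leave a gap of $2/k$. The power of $\log H$ in Theorem 3 grows with the sizes of the spaces. We make no claim that the estimator is computationally efficient.

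## Appendix A: Proofs of the Lower Bounds

### A.1 Steps common to both examples

Put $q=1$ in the three-state example. In both examples, the leak cannot occur twice without a reset. The parameter $p$ is subtracted from one other transition probability, which is at least $q/2$. Rewards are functions of the observations. Let $\bar b=\max_sb(s)<1$.

**Membership in the class.** The matrix $Z$ is block diagonal. Each block is either $(1)$ or a binary symmetric channel, whose inverse has $\ell_1$ operator norm $1/\lambda$. This gives Assumption 1. Assumption 2 and the positivity conditions are immediate.

Resets give $\mu(s)\ge(1-\bar b)/K$. As $H\to\infty$, $P_b$ converges uniformly in $p$ to $\operatorname{diag}(b)+(\mathbf 1-b)\mathbf 1^\top/K$, whose determinant is at least $\prod_sb(s)$. So the joint observation matrix $Z^\top\operatorname{diag}(\mu)P_bZ$ has smallest singular value bounded below.

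We also have $|\partial_p\log\mu(s)|\lesssim1$. Indeed, $\partial_p\mu=\sum_{t\ge0}\mu(\partial_pP_b)P_b^t$, and $P_b$ contracts zero-sum row vectors by the factor $\bar b$ in $\ell_1$.

**Reduction to Fisher information.** Suppose that, throughout $[1/H,2/H]$, we have $|\partial_pJ|\gtrsim H^2$ and the Fisher information of one trajectory is at most $\bar I$, where $\bar I\ge m$. Compare $p=1/H$ with $p=1/H+(n\bar I)^{-1/2}$. The second point is at most $2/H$, because $nm\ge H^2$.

The squared Hellinger distance is at most $1/(4n)$ for one trajectory, and so at most $1/4$ for the sample. Le Cam's two-point bound gives

$$\mathcal R(n,m)\gtrsim H^4/(n\bar I).\tag{2}$$

**Segments.** Cut the trajectory after each action 0. This gives at most $m$ segments. The first starts from $\mu$. Each later one starts from the uniform law, and depends on the past only through the number of steps remaining. By the chain rule, the information in a trajectory is at most $m$ times the largest information $I_{\rm seg}$ in one segment.

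The probability $f$ of an observed segment of length $T$ is a sum, over hidden paths, of the weights

$$w=\mu_0(s_1)\Big\{\prod_{t<T}b(s_t)P(s_{t+1}|s_t,1)\Big\}\,\pi^b(a_T|s_T)\prod_{t\le T}Z(o_t|s_t).$$

Here $\mu_0$ is $\mu$ or the uniform law. Both $\mu_0(s_1)$ and $\pi^b(a_T|s_T)$ are of order 1. Segments of length at least $T$ have total probability at most $\bar b^{\,T-1}$. Moreover,

$$\partial_p\log w=p^{-1}\mathbf 1\{\text{the path leaks}\}+O(T/q).$$

Let $T_0=\min\{m,\lceil2\log H/\log(1/\bar b)\rceil\}$. Segments longer than $T_0$ have probability at most $H^{-2}$.

In each example we will call certain leaking paths of length at most $T_0$ *direct*. Let $f_{\rm dir}$ be their contribution to $f$. Let $w_{\rm ind}$ be the total probability of the other leaking paths of length at most $T_0$.

Split $\partial_pf$ into the direct leaks, the other leaks, and the $O(T/q)$ terms. Applying Cauchy–Schwarz to the last two parts gives

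$$I_{\rm seg}\lesssim\sum_{\text{segments}}\frac{f_{\rm dir}^2}{p^2f}+H^2w_{\rm ind}+q^{-2}.\tag{3}$$

For a string $x$ of observed signs, put $f_\sigma(x)=\prod_t b_\sigma\Pr(x_t|\sigma)$, where $b_-=\kappa$ and $b_+=\Gamma\kappa$. Then

$$\sum_{x\in\{-,+\}^j}f_-(x)^{1+\beta}f_+(x)^{-\beta}=\psi(\beta)^j.\tag{4}$$

If $\Gamma=1$, the same identity holds with the two signs exchanged.

### A.2 Proof of Theorem 1

The value of state $+$ is $H/(1+\gamma)$. Hence

$$J=\frac{1+\gamma pH/(1+\gamma)}{1-\gamma+\gamma p},\qquad|\partial_pJ|=\frac{\gamma^2}{(1+\gamma)(1-\gamma+\gamma p)^2}\gtrsim H^2.$$

Call a leaking path of length at most $T_0$ direct if it does not reach $\dagger$. Then $w_{\rm ind}\lesssim\sum_T\bar b^{\,T-1}T^2p/H\lesssim H^{-2}$.

An observed segment has at most $T_0$ direct paths, one for each split of its signs into a prefix $x$ and a suffix $x'$. Such a path has weight $w\asymp p\,f_-(x)f_+(x')$. The two constant paths have weights of order $f_-(x)f_-(x')$ and $f_+(x)f_+(x')$. Here we used $(1-2/H)^{T_0}\gtrsim1$.

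For $\beta\in[0,1/2]$, the sum $f$ is at least the geometric mean of these three weights with exponents $(1-2\beta,\beta,\beta)$. Therefore

$$\frac{w^2}{p^2f}\lesssim p^{2\beta-1}\,\frac{f_-(x)^{1+\beta}}{f_+(x)^\beta}\cdot\frac{f_+(x')^{1+\beta}}{f_-(x')^\beta}.$$

Use $f_{\rm dir}^2\le T_0\sum w^2$, sum over signs by (4), and sum over the two lengths. Then (3) gives

$$I_{\rm seg}\lesssim T_0^3H^{1-2\beta}\max\{1,\psi(\beta)\}^m.$$

The minimum of the right side over $\beta$ is $T_0^3H^4/\Xi$. Now apply (2). ∎

### A.3 Proof of Theorem 2

Let $g=\gamma q/(1-\gamma+\gamma q)$. The value of $(0,+)$ is $g^kJ$, and the value of $(0,-)$ is 0. The Bellman equation at $(k,-)$ gives

$$1/J=1-\gamma+\gamma q(1-g^k)+\gamma pg^k.$$

Since $\gamma q(1-g)\le1/H$, the right side is at most $(k+3)/H$. Also $g\ge1/2$ for large $H$. Hence $|\partial_pJ|=\gamma g^kJ^2\gtrsim H^2$.

Call a leaking path of length at most $T_0$ direct if it does not visit position 0 before the leak. A path that does visit it must make the $k$ moves $0\to1\to\dots\to k$ and then leak. So

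$$w_{\rm ind}\lesssim\sum_T\bar b^{\,T-1}T^{k+1}q^kp\lesssim H^{-2}.$$

Consider a segment with $f_{\rm dir}>0$. Its positions form a string in $\{1,\dots,k\}$ ending at $k$, followed by a string of zeros. Let $x$ and $x'$ be the observed signs on the two parts. Let $w_0$ be the product of the factors $q$ and $1-q$ along the first part. For each length, the sum of $w_0$ over position strings is at most $k$.

Three hidden paths contribute to $f$. Their signs on the two parts are $(-,-)$, $(-,+)$ and $(+,-)$, and only the first is direct. Since $(1-q)^{T_0}\gtrsim1$, their weights are of order

$$p\,w_0f_-(x)f_-(x'),\qquad q\,w_0f_-(x)f_+(x'),\qquad q\,w_0f_+(x)f_-(x').$$

The same geometric mean as before gives

$$\frac{f_{\rm dir}^2}{p^2f}\lesssim p^{2\beta-1}q^{-2\beta}w_0\,\frac{f_-(x)^{1+\beta}}{f_+(x)^\beta}\cdot\frac{f_-(x')^{1+\beta}}{f_+(x')^\beta}.$$

By (3) and (4), $I_{\rm seg}\lesssim T_0^2q^{-2}H^{1-2\beta}\max\{1,\psi(\beta)\}^m$. Minimize over $\beta$ and apply (2). ∎

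## Appendix B: Proof of the Upper Bound

Fix $M,M'\in\mathcal M$, and let $h$ be the Hellinger distance between their laws of $Y$. A prime on a model quantity refers to $M'$. We bound $|J'-J|$ in terms of $h$.

The plan is to express $J'-J$ through the probabilities of short paths between sets in which the chain can linger. The two blocks then let us measure those probabilities accurately.

Let $Q(s,s')=\sum_a\bar\pi(a|s)P(s'|s,a)$ and $\bar r(s)=\sum_a\bar\pi(a|s)r(s,a)$. Put

$$V=(I-\gamma Q)^{-1}\bar r,\qquad d=(1-\gamma)\nu(I-\gamma Q)^{-1},\qquad\Delta=Q'-Q.$$

Then $J=\nu V$, $0\le V\le H$, and $d$ is a probability vector. Let $e_s$ be column $s$ of the pseudoinverse $Z^+$. It satisfies $\mathbb E[e_s(O_t)|S_t]=\mathbf 1\{S_t=s\}$.

### B.1 Preliminaries

**Lemma 1 (Stability of the parameters).** We have $\mu(s)\gtrsim1$ and $\|e_s\|_\infty\lesssim1$. After relabeling the states of $M'$, each of $Z,e_s,\mu,\pi^b,P,r,\nu$ differs between the two models by $O(h)$. Moreover, $|J'-J|\lesssim H^2h$ and

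$$J'-J=\gamma H\,d\Delta V+O(Hh+H^3h^2).\tag{5}$$

*Proof.* Put $U_1=Z^\top\operatorname{diag}(\mu)P_b$ and $U_2=P_bZ$. The matrix in Assumption 3 is $Z^\top\operatorname{diag}(\mu)P_bZ$. So $Z$, $\operatorname{diag}(\mu)$, $U_1$ and $U_2$ all have $K$th singular value $\gtrsim1$. This proves the first claim. For the second, we may assume that $h$ is small.

The matrix $\Pr(O_0=\cdot,O_1=o,O_2=\cdot)$ equals $U_1D_oU_2$, where $D_o=\operatorname{diag}Z(o|\cdot)$. With the bounded matrices $X_1=U_1^+U_1'$ and $X_2=U_2'U_2^+$, we get

$$X_1D_o'X_2=D_o+O(h).$$

Summing over $o$ gives $X_1X_2=I+O(h)$. Hence $|\det X_1|\gtrsim1$ and $X_1D_o'=D_oX_1+O(h)$. In coordinates,

$$X_1(s,s')\{Z'(o|s')-Z(o|s)\}=O(h).$$

Expanding the determinant gives a permutation along which all entries of $X_1$ are bounded away from zero. Relabel by it. Then $Z'-Z$ and $e_s'-e_s$ are $O(h)$.

Next, $\mathbb E[e_s(O_1)\mathbf 1\{A_1=a\}]=\mu(s)\pi^b(a|s)\gtrsim1$. Inserting the factor $\tilde R_1$ multiplies this mean by $r(s,a)$. Inserting $e_{s'}(O_2)$ multiplies it by $P(s'|s,a)$. Also $\nu=\nu_{\mathcal O}Z^+$. So the remaining parameters differ by $O(h)$.

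Finally, $V'-V=(I-\gamma Q)^{-1}(\bar r'-\bar r+\gamma\Delta V')=O(H^2h)$, which gives $|J'-J|\lesssim H^2h$. Substituting $V'=V+O(H^2h)$ in this identity and multiplying by $\nu$ gives (5). ∎

Let $\rho(s,s')$ be the largest product of entries of $Q$ along a path from $s$ to $s'$, with $\rho(s,s)=1$. The maximum is attained by a simple path, and $\rho(s,s')\ge\rho(s,x)\rho(x,s')$ for every $x$.

**Lemma 2 (Total variance).** We have

$$\|V-QV\|_\infty\le1,\qquad\|d-dQ\|_1\le2/H,\tag{6}$$

and $d(s)\rho(s,s')\{V(s')-V(s)\}^2\le4KH$ for all $s,s'$.

*Proof.* The identities $V-QV=\bar r-(1-\gamma)QV$ and $d-dQ=(1-\gamma)(\nu-dQ)$ give (6). With products of vectors taken entrywise, it follows that

$$\sum_{s,s'}d(s)Q^j(s,s')\{V(s')-V(s)\}^2=(dQ^j-d)V^2+2d\,[V(V-Q^jV)]\le4jH.$$

Now use that $\rho(s,s')\le Q^j(s,s')$ for some $j<K$. ∎

### B.2 Tests on the two blocks

In Sections B.2 and B.3 we use the long summary, and assume that $H$ is large and $h\le1/H$. Recall that $\ell\lesssim\log H$ and $\psi(\beta)\ge1$. All sets and tests below are built from $M$.

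**Closed sets.** Define

$$N(s,s')=\sum_{a\in\mathcal A_e}\pi^b(a|s)P(s'|s,a).$$

Its row sums lie in $[\kappa,\Gamma\kappa]$, and $cQ\le N\le Q/c$ entrywise.

Put $\delta=(\log H)^{-K}$, and draw an edge $s\to s'$ when $N(s,s')\ge\delta$. A *closed set* is a strongly connected component with no outgoing edge. Any two states $s,x$ in one closed set satisfy $\rho(s,x)\gtrapprox1$.

For a closed set $C$, let $\theta_C$ be the spectral radius of the submatrix $N_{CC}$. Its row sums give

$$\kappa-K\delta\le\theta_C\le1,\qquad\text{so}\qquad\kappa^i\lesssim\theta_C^{\,i}\quad\text{for } i\le\ell.\tag{7}$$

**Binary observations.** Comparing support functions, Assumption 1 says that $Z[-1,1]^{\mathcal O}$ contains $\lambda[-1,1]^K$. So there is a function $\chi_C:\mathcal O\to[0,1]$ whose conditional mean is $1-\eta$ in the states of $C$, and $\eta$ in all other states.

Draw independent bits $X_t\sim\text{Bernoulli}(\chi_C(O_t))$. Their likelihood ratios are $L(1)=(1-\eta)/\eta$ and $L(0)=\eta/(1-\eta)$. The mean of $L(X_t)^\beta$ is $z=z(\beta)$ inside $C$. By Jensen's inequality it is at most 1 outside $C$.

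Let $\xi=(1-\eta)L(1)^\beta/z$, and let $j_*$ be a mode of Binomial$(\ell,\xi)$. Define

$$u=\Pr\{\text{Binomial}(\ell,1-\eta)=j_*\},\qquad L_*=L(1)^{j_*}L(0)^{\ell-j_*},$$

$$y=L_*/\Gamma^\ell,\qquad W=\psi(\beta)^\ell y^{-\beta},\qquad W_C=u\,\theta_C^{\,\ell}.$$

Since $|j_*-\ell\xi|\le1$, we have $\log y=\ell\varphi'(\beta)+O(1)$. By the choice of $(\ell,\beta)$, either $y\asymp H$, or $\beta=1/2$ and $y\lesssim H$. In both cases,

$$y\lesssim H,\qquad y^{2\beta-1}\asymp H^{2\beta-1},\qquad W\gtrsim H^{-1/2}.\tag{8}$$

The Binomial$(\ell,\xi)$ probability of $j_*$ is $uL_*^\beta/z^\ell$. It is at least $1/(\ell+1)$, because $j_*$ is a mode. Together with (7), this gives

$$W_C\gtrsim u\kappa^\ell\ge W/(\ell+1).\tag{9}$$

In particular, $W\lessapprox1$.

Suppose a hidden path spends $i$ of the $\ell$ times of a block outside $C$. Apply Markov's inequality to $\prod_tL(X_t)^\beta$. Since $\psi(\beta)\ge1$ implies $z\ge1/\kappa$, we obtain

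$$\Pr\Big(\sum_tX_t=j_*\,\Big|\,\text{path}\Big)\le L_*^{-\beta}z^{\ell-i}\le(\ell+1)\,u\,\kappa^i.\tag{10}$$

This probability is exactly $u$ if $i=0$, and exactly $u/L_*$ if $i=\ell$.

**The tests.** Write $I_t=\mathbf 1\{A_t\in\mathcal A_e\}$. The test for $C$ on a block is

$$g=\Big(\prod_{t\in\text{block}}I_t\Big)\Pr\Big(\sum_{t\in\text{block}}X_t=j_*\,\Big|\,\text{observations}\Big)\in[0,1].$$

It is symmetric in the times of the block, so it is a function of $Y$.

Fix closed sets $C_-$ and $C_+$, possibly equal, and states $s\in C_-$ and $s'\in C_+$. Let $g_-$ test $C_-$ on the past block, and let $g_+$ test $C_+$ on the future block. Write $W_\pm$ for $W_{C_\pm}$ and $\theta_\pm$ for $\theta_{C_\pm}$. For $1\le j\le K$, put

$$B=\mathbb E[g_-\mathbf 1\{S_0=s\}],\qquad F=\mathbb E[I_j\cdots I_K\,g_+\mid S_j=s'].$$

**Lemma 3 (Signal and background).**

1. $B\gtrapprox W_-$ and $F\gtrapprox W_+$.
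2. Conditionally on any first state of its block, the mean of $g_\pm$ is $\tilde O(W_\pm)$.
3. $\mathbb E[g_-I_0\cdots I_K\,g_+]\lessapprox W_-W_+\{\rho(s,s')+1/y\}$.

*Proof.* **Part 1.** The matrix $N_{CC}$ is irreducible. Its left Perron vector $v$ satisfies $v(x')\ge\delta v(x)$ along each edge $x\to x'$. So its entries are within a factor $\delta^{-K}$ of each other. The same holds for the right Perron vector. Hence every row sum and column sum of $N_{CC}^i$ is at least $\delta^K\theta_C^{\,i}$. Keep only the paths that stay in the closed set, and use $\mu\gtrsim1$ and $\theta_C\gtrsim1$.

**Part 2.** Let $N_C$ be $N$ with its rows outside $C$ multiplied by $\kappa$. By (10), the mean of $g$ from first state $x$ is at most $(\ell+1)u\,(N_C^\ell\mathbf 1)(x)$. It therefore suffices to show that

$$\|N_C^{\,i}\|\lessapprox\theta_C^{\,i}\qquad\text{for }0\le i\le\ell.\tag{11}$$

Delete the entries leading out of $C$, each of which is below $\delta$. The resulting matrix $N^\circ$ is block triangular, with spectral radius at most $\max\{\theta_C,\kappa\}$.

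If $\zeta$ is an eigenvalue of $N_C$, then $|\zeta|\le1$ and $\det(\zeta I-N^\circ)=O(\delta)$. So $\zeta$ is within $O(\delta^{1/K})=O(1/\log H)$ of an eigenvalue of $N^\circ$. By (7), $|\zeta|\le\theta_C\{1+O(1/\log H)\}$. The Schur triangular form now gives

$$\|N_C^{\,i}\|\lesssim(i+1)^K\theta_C^{\,i}\{1+O(1/\log H)\}^i,$$

which proves (11).

**Part 3.** Consider the paths that avoid $C_-$ throughout the past block. On that block they contribute at most

$$(\Gamma\kappa)^\ell u/L_*=\kappa^\ell u/y\lesssim W_-/y.$$

By Part 2, their total contribution is $\tilde O(W_-W_+/y)$. The same bound holds for paths that avoid $C_+$ throughout the future block.

For the remaining paths, let $t_-$ be the last time of the past block spent in $C_-$. Let $t_+$ be the first time of the future block spent in $C_+$. Put $i=-1-t_-$ and $i'=t_+-K-1$. By (10), (11) and (7), the paths with given $t_-,t_+$ contribute

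$$\lessapprox u^2\,\theta_-^{\,\ell-1-i}\,\kappa^{i+i'}\,\theta_+^{\,\ell-i'}\max_{x,x'}N^{t_+-t_-}(x,x')\ \lesssim\ W_-W_+\max_{x,x'}N^{t_+-t_-}(x,x'),$$

where $x$ ranges over $C_-$ and $x'$ over $C_+$.

Every walk of length $t$ decomposes into a simple path with a closed walk attached at each vertex. Since $N$ is substochastic, the closed walks of a given length at a given vertex have total weight at most 1. As $N\le Q/c$, it follows that $N^t(x,x')\lesssim(t+1)^K\rho(x,x')$.

Finally, $\rho(s,s')\ge\rho(s,x)\rho(x,x')\rho(x',s')\gtrapprox\rho(x,x')$. Summing over the $\ell^2$ choices of $(t_-,t_+)$ completes the proof. ∎

### B.3 Probabilities of short paths

Let $\omega=(s_0,a_0,\dots,a_{j-1},s_j)$ be a path with $1\le j\le K$ and all actions in $\mathcal A_e$. Write $P(\omega)=\prod_{t<j}P(s_{t+1}|s_t,a_t)$. Since $\bar\pi\ge c$ on $\mathcal A_e$, we have $P(\omega)\lesssim\rho(s_0,s_j)$.

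**Lemma 4 (Path probabilities).** If $s=s_0$ and $s'=s_j$ lie in closed sets, then

$$|P'(\omega)-P(\omega)|\lessapprox\frac hW\sqrt{\rho(s,s')+1/y}.$$

*Proof.* We first record an inequality. Let $g,G,G'$ be functions of $Y$ with $0\le g\le1$, $|G|\lesssim g$ and $|G'-G|\lesssim hg$. Then

$$|\mathbb E'G'-\mathbb EG|\lesssim h\sqrt{\mathbb Eg}+h^2.\tag{12}$$

To see this, let $f,f'$ be the two laws of $Y$. We have $|f'-f|\le2\sqrt f\,|\sqrt{f'}-\sqrt f|+(\sqrt{f'}-\sqrt f)^2$. Cauchy–Schwarz then gives $\sum g|f'-f|\le2h\sqrt{\mathbb Eg}+h^2$. This controls $(\mathbb E'-\mathbb E)G'$. The other term satisfies $|\mathbb E(G'-G)|\lesssim h\,\mathbb Eg\le h\sqrt{\mathbb Eg}$.

Now consider the statistics

$$G_-=g_-\,e_s(O_0),\qquad G_+=e_{s'}(O_j)\,I_j\cdots I_K\,g_+,$$

$$G=g_-\Big\{\prod_{t=0}^{j-1}e_{s_t}(O_t)\mathbf 1\{A_t=a_t\}\Big\}\,G_+.$$

Given all states and logged actions, the observations are independent with laws $Z(\cdot|S_t)$. So in computing means, each $e_{s_t}(O_t)$ may be replaced by $\mathbf 1\{S_t=s_t\}$. The Markov property gives

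$$\mathbb EG_-=B,\qquad\mathbb EG_+=\mu(s')F,\qquad\mathbb EG=BF\,P(\omega)\prod_{t<j}\pi^b(a_t|s_t).\tag{13}$$

Define $G_-',G_+',G'$ using $e'$ in place of $e$, with the *same* tests $g_\pm$. The identities (13) then hold under $M'$, where $B',F'$ are the corresponding means under $M'$.

Put $\epsilon=h/\sqrt{BF}$. By Lemma 3, (9), (8) and $h\le1/H$,

$$\epsilon\lessapprox h/W\lesssim H^{-1/2}\lesssim y^{-1/2}.$$

Lemma 3 also gives $\mathbb Eg_-\lessapprox B$ and $\mathbb Eg_+\lessapprox F$. Apply (12) to $G_\pm$, and use Lemma 1 and $B,F\le1$. This shows that the factor multiplying $P(\omega)$ in (13) changes between the models by a ratio $1+\tilde O(\epsilon)$. For large $H$, this ratio is at least $1/2$.

Now apply (12) to $G$, with envelope $g_-I_0\cdots I_Kg_+$. By Part 3 of Lemma 3,

$$|P'(\omega)-P(\omega)|\lessapprox\frac{|\mathbb E'G'-\mathbb EG|}{BF}+\epsilon P(\omega)\lessapprox\epsilon\sqrt{\rho(s,s')+1/y}+\epsilon^2+\epsilon\rho(s,s').$$

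The last two terms are absorbed by the first, since $\epsilon\lessapprox y^{-1/2}$ and $\rho\le1$. ∎

### B.4 Proof of Theorem 3

We first show that, for the long summary,

$$|J'-J|\lessapprox\sqrt{\Xi(H,m)}\;h+H^3h^2.\tag{14}$$

For bounded $H$, this follows from Lemma 1. For $h>1/H$, it follows from $|J'-J|\le H$. So we may use Sections B.2 and B.3.

**Removing the transient states.** Partition the states into the union of the closed sets (index 1) and the rest (index 2). If the second part is empty, omit the terms that involve it.

Every state reaches a closed set along fewer than $K$ edges, each of $Q$-probability at least $c\delta$. Hence $E=(I-Q_{22})^{-1}$ has norm $\tilde O(1)$. Define

$$\tilde Q=Q_{11}+Q_{12}EQ_{21},\qquad\Lambda=\begin{pmatrix}I&Q_{12}E\end{pmatrix},\qquad\Upsilon=\begin{pmatrix}I\\EQ_{21}\end{pmatrix}.$$

Define $\tilde Q'$ from $Q'$ using the same partition. The required inverse exists because $h\|E\|$ is small. Both $\tilde Q$ and $\tilde Q'$ have row sums 1. Expanding the inverse gives

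$$\tilde Q'-\tilde Q=\Lambda\Delta\Upsilon+\tilde O(h^2).$$

Solving the relations in (6) on the second part gives $V=\Upsilon V_1+\tilde O(1)$ and $d=d_1\Lambda+\tilde O(1/H)$. Since $Hh^2\le h$, we obtain

$$d\Delta V=\sum_{s,s'}d(s)\,(\tilde Q'-\tilde Q)(s,s')\,\{V(s')-V(s)\}+\tilde O(h),\tag{15}$$

where $s,s'$ range over the states of the closed sets.

**Reduction to short paths.** The matrix $Q_{22}$ has at most $K-1$ rows. By the Cayley–Hamilton theorem, $E=\sum_{i=0}^{K-2}c_iQ_{22}^i$, where each $c_i$ is a fixed polynomial in the entries of $Q_{22}$ multiplied by $\det E$. Thus $c_i=\tilde O(1)$ and $c_i'-c_i=\tilde O(h)$.

Expanding the matrix products gives

$$\tilde Q(s,s')=\sum_\omega c_\omega P(\omega),\qquad c_\omega=\tilde O(1),\qquad c_\omega'-c_\omega=\tilde O(h).$$

The sum runs over $O(1)$ paths from $s$ to $s'$ of the kind in Lemma 4. The factors $\bar\pi$ are included in $c_\omega$. Since $P(\omega)\lesssim\rho(s,s')\le1$ and $W\lessapprox1$, Lemma 4 yields

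$$|(\tilde Q'-\tilde Q)(s,s')|\lessapprox\frac hW\sqrt{\rho(s,s')+1/y}.$$

By Lemma 2 and $y\lesssim H$,

$$d(s)\,|V(s')-V(s)|\sqrt{\rho(s,s')+1/y}\lesssim\sqrt H+H/\sqrt y\lesssim H/\sqrt y.$$

Insert these bounds into (15) and then into (5). The terms $\tilde O(Hh)$ are absorbed, because $W\sqrt y\lessapprox\sqrt H$. This gives

$$|J'-J|\lessapprox\frac{H^2}{W\sqrt y}\,h+H^3h^2.$$

By (8), the square of the coefficient of $h$ is

$$H^4y^{2\beta-1}\psi(\beta)^{-2\ell}\asymp H^{3+2\beta}\psi(\beta)^{-2\ell}.$$

By the choice of $(\ell,\beta)$, either $\psi(\beta)=1$, or $\psi(\beta)\ge1$ and $m-2\ell\le K+2$. In both cases the last expression is $O(\Xi(H,m))$. This proves (14).

**Risk of the estimator.** Let $f$ be the true law of $Y$, let $\hat f$ be its empirical law, and let $\mathcal Y$ be its range. At each point of $\mathcal Y$,

$$\mathbb E(\sqrt{\hat f}-\sqrt f)^4\le4/n^2.$$

Indeed, if $f\le1/n$, bound the fourth power by $(\hat f-f)^2$. Otherwise bound it by $(\hat f-f)^4/f^2$, and use $\mathbb E(\hat f-f)^4\le3f^2/n^2+f/n^3$. It follows that $\mathbb E\,h^4(\hat f,f)\le4|\mathcal Y|^2/n^2$.

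Take $M$ to be the true model and $M'=\hat M$. The triangle inequality and the definition of $\hat M$ give $h\le2h(\hat f,f)$.

For the short summary, $|\mathcal Y|=O(1)$, and Lemma 1 gives risk $O(H^4/n)$. This summary is used when $\alpha=1/2$ or $m<K+3$, and in those cases $\Xi\asymp H^4$.

For the long summary, $|\mathcal Y|\lesssim(\ell+1)^{2|\mathcal O||\mathcal A|}=\tilde O(1)$. By (14),

$$\mathbb E(\hat J-J)^2\lessapprox\frac{\Xi}{n}+\frac{H^6}{n^2}\le\frac{2\,\Xi}{n},$$

where we used $n\ge H^3$ and $\Xi\ge H^3$. ∎
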